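# THE COST BARRIER OF STATISTICAL COOLING ON THE MANHATTAN GRID IS AT MOST TWO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aarts and van Laarhoven tested statistical cooling on traveling salesman problems whose cities fill a grid, with Manhattan distances and 2-opt rearrangements. We ask how far the algorithm ever has to climb on these problems. We prove that on every $m\times n$ grid of unit spacing, $m,n\ge2$, any two tours are connected by a sequence of rearrangements along which the length exceeds that of the longer tour by at most 2. The constant is exact when $mn$ is even and $m,n\ge3$. For each such grid the spectral gap of the transition matrix is $e^{-2/\beta}$ up to factors independent of the cooling control parameter $\beta$, and the critical constant for logarithmic cooling to converge to the uniform distribution on the optimal tours is 2.

## 1. Introduction

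Statistical cooling, or simulated annealing [1], differs from iterative improvement by accepting deteriorations of the cost. Its behaviour for small values of the cooling control parameter is governed by the deteriorations that cannot be avoided. Hajek [2] showed that the depth of the deepest non-global minimum decides which cooling schedules find an optimum. Holley and Stroock [3] showed that a closely related quantity, here called the barrier, gives the exponential order of the spectral gap.

These quantities are seldom known for a concrete problem; see Kern [4] for a study of the depth. The general estimate of Mitra, Romeo and Sangiovanni-Vincentelli [5] multiplies the number of rearrangements needed to connect configurations by the largest change of cost in one rearrangement. For $N$ cities on a square grid this is of order $N^{3/2}$ grid spacings.

Aarts and van Laarhoven [6] based their experiments on precisely these grids, with Manhattan distances. They noted that the required length of the Markov chains is determined by the second eigenvalue of the transition matrix, but regarded its determination as impractical. They observed chain lengths growing rapidly with $N$ when an exact optimum was demanded, and they asked how much cooling really differs from iterative improvement. This suggests a question that appears not to have been posed: *how high are the barriers in these test problems?*

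We show that they do not grow with the size of the problem. Two grid spacings always suffice. Since all tour lengths are even, this is the smallest possible positive value.

The closest earlier results concern Hamiltonian cycles of the grid graph, which are the optimal tours when $N$ is even. Nishat and Whitesides [7] connected a restricted class of these cycles by local moves. Kazazi [8] connected all of them by pairs of cell flips. Together with lemma 3 below, that result gives our upper bound in the special case of two optimal tours on an even grid. The barrier, however, involves all $(N-1)!/2$ tours, with their long edges and crossings, and arbitrarily many such defects must be removed within one common allowance of 2. Our proof does not use ref. 8. It borrows the description of tours by Eulerian multigraphs [9], and the moves of sec. 4 are related to the alternating strips of Umans and Lenhart [10].

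Section 2 states the result. Section 3 translates rearrangements of tours into operations on the cells of the grid. In sec. 4 we show how a temporary increase of 2 can be recovered, and in sec. 5 we use this to bring every tour into a standard form, row by row. The consequences for the algorithm are derived in sec. 6. The paper ends with conclusions and the points left open.

## 2. The barrier

The cities are the $N=mn$ vertices $(i,j)$ of the grid graph, where $m,n\ge2$. Rows $i=1,\dots,m$ are numbered downwards and columns $j=1,\dots,n$ from left to right. A *tour* is an undirected cyclic order of the cities, and $\mathcal R$ is the set of tours. The cost $L(x)$ of a tour $x$ is its Manhattan length; ref. 6 uses $L/N$.

A rearrangement, or 2-opt move, reverses a segment of the tour. Every tour has $D=N(N-3)/2$ neighbours. The *barrier* $B(m,n)$ is the least $B$ such that any two tours $x,y$ are connected by a sequence of rearrangements in which every tour $z$ satisfies

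$$L(z)\le\max\{L(x),L(y)\}+B. \tag{1}$$

**Theorem 1.** *For all $m,n\ge2$ we have $B(m,n)\le2$. If $mn$ is even and $m,n\ge3$, then $B(m,n)=2$.*

The proof occupies secs 3–5. A *cell* is a unit square of the grid, and $[i,j]$ denotes the cell with upper left corner $(i,j)$.

## 3. Routes and patterns

### 3.1. Routes

A *route* $G$ is a connected multigraph on all $N$ vertices that consists of grid edges and has only even degrees. Its size $|G|$, the number of edges, is even. A *shortcut* of $G$ is a tour obtained from an Euler circuit by retaining one visit to each vertex. Its length is at most $|G|$. Conversely, every tour $x$ is a shortcut of a route of size $L(x)$.

We write $G\approx_hG'$ if $|G|,|G'|\le h$ and all shortcuts of $G$ and $G'$ are mutually connected through tours of length at most $h$. A *toggle* changes the multiplicity of each of the four sides of one cell by $+1$ or $-1$.

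**Lemma 1.** *Let $G,G'$ be routes of size at most $h$. If they are equal, differ by two copies of an edge, or differ by a toggle, then $G\approx_hG'$.*

*Proof.* First let $G=G'$. Any two Euler circuits of a connected even multigraph are connected by successive reversals of closed subtrails [11]. Each such reversal, with the retained visits carried along, reverses a segment of the tour. To change the retained visit of $v$, write the circuit as $vPvQ$ with the first $v$ retained. Let $\bar P,\bar Q$ be the retained parts of $P,Q$. The two reversals

$$v\bar P\bar Q\ \to\ \bar P^{\rm rev}v\bar Q\ \to\ \bar Pv\bar Q$$

pass only through shortcuts of $G$. In the other cases it therefore suffices to connect one shortcut of $G$ to one of $G'$.

If one route arises from the other by inserting a closed walk, or by replacing one side of a cell by the other three, they have a common shortcut. Two kinds of toggle remain.

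Suppose the opposite sides $ab,cd$ are replaced by $ac,bd$. If an Euler circuit of $G$ traverses $a\to b$ and $c\to d$, reversing its part from $b$ to $c$ gives a circuit of $G'$, and the shortcuts differ by one reversal. Otherwise the circuit consists of $ab$, a trail from $b$ to $d$, the edge $dc$, and a trail from $c$ to $a$. The two trails share a vertex because $G'$ is connected. A reversal at that vertex returns us to the first situation.

Suppose the adjacent sides $ac,cb$ are replaced by $ac',c'b$. In $H=G-ac-cb$ the only odd vertices are $a$ and $b$, so they lie in one component. If $H$ were disconnected, the connectedness of $G$ and $G'$ would put both $c$ and $c'$ in its only other component. There would then be disjoint paths joining the two pairs of opposite corners of a cell, contrary to planarity. Hence $H$ has an Euler trail from $a$ to $b$ visiting all vertices, and this gives a common shortcut. ∎

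### 3.2. Patterns

A *pattern* $\Gamma$ is a spanning subgraph of the grid with all degrees 0, 2 or 4. Each of its edges lies on a cycle. We say that a vertex *has* $\uparrow$ if its upward edge belongs to the pattern, and similarly for $\downarrow,\leftarrow,\rightarrow$. Let $c(\Gamma)$ be the number of components, including isolated vertices, and put

$$\kappa(\Gamma)=|\Gamma|+2\,(c(\Gamma)-1). \tag{2}$$

A *completion* of $\Gamma$ is a route obtained by adding $c(\Gamma)-1$ double edges, called *links*. Its size is $\kappa(\Gamma)$. The links form a spanning tree on the components, and every forest of links extends to a completion.

The edges of odd multiplicity in a route form a pattern. By deleting superfluous pairs of parallel edges, the route can be *reduced* to a completion of that pattern. Lemma 1 applies to each deletion.

To *flip* a cell $F$ is to add its boundary modulo 2; the result is written $\Gamma+F$. Suppose that $k$ sides of $F$ belong to $\Gamma$, and that the corners of $F$ meet $\mu$ components before the flip and $\mu'$ after it. Then

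$$\kappa(\Gamma+F)-\kappa(\Gamma)=4-2k+2(\mu'-\mu). \tag{3}$$

Here $\mu'=1$ if $k\le1$, and $\mu'\le k$ otherwise. Two consequences will be used repeatedly.

**(P1)** If $F$ has an isolated corner, and also a side in $\Gamma$ or a second isolated corner, then flipping it does not increase $\kappa$.

**(P2)** Flipping $F$ lowers $\kappa$ by 2 if two opposite sides belong to $\Gamma$ and lie in different components (*type I*), or if $k=1$ and $\mu=3$ (*type II*). Such cells are called *gain cells*.

**Lemma 2.** *Let $G$ be a completion of $\Gamma$ and $h=|G|$.*

*(a) If $F$ is a gain cell of type I, or one of type II with a link of $G$ on a side, then $G\approx_hG'$ for some completion $G'$ of $\Gamma+F$.*

*(b) Let a link $e$ be a side of a cell that has a side in $\Gamma$. Let $e'$ be another side of this cell joining the two components of $G-2e$. Then $G\approx_hG-2e+2e'$.*

In case (b) we say that $e$ *slides* to $e'$.

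*Proof.* (a) For type I, replace the two sides by the other two. Neither deletion disconnects its component. For type II, remove the side in $\Gamma$ and one copy of the link, and add the other two sides. Three sides are then present. In both cases the result is a route of size $h$ with pattern $\Gamma+F$, which we reduce.

(b) Let $f$ be a side in $\Gamma$, necessarily different from $e,e'$, and let $g$ be the fourth side. Then $G-e+e'-f+g$ contains $e,e',g$, so it is a route. It differs from each of the two completions by a toggle. ∎

Fix a number $\ell$. Two patterns with $\kappa\le\ell$ are called *equivalent* if all their completions are related by $\approx_{\ell+2}$.

**Lemma 3.** *(a) Two patterns with $\kappa\le\ell$ that are equal or differ by one flip are equivalent.*

*(b) If $\kappa(\Delta)\le\ell+2$ and $F,F'$ are gain cells of $\Delta$, then $\Delta+F$ and $\Delta+F'$ are equivalent.*

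*Proof.* (a) One spanning tree of links is changed into another by repeatedly adding a link and deleting one. For a flip, start from a pattern that contains a side of the cell. In one of its completions replace that side by the other three, and reduce.

(b) By (a) and lemma 2(a), we only need a completion of $\Delta$ with a link on a side of each of $F,F'$ that is of type II. A cell of type II meets three components. Hence, after a link has been chosen for the first cell, one can still be chosen for the second. ∎

## 4. Removal of a link

Throughout this section a row $i\le m-2$ is fixed, and $Z$ is the set of vertices below it. A cell is *low* if all its corners lie in $Z$.

An isolated vertex of a pattern is *sheltered* if it lies in row $m$ and, in every cell containing it, the two sides not incident with it belong to the pattern. All neighbours of a sheltered vertex lie in one component. A pattern is *tidy* if all its isolated vertices in $Z$ are sheltered. A link is *proper* if both its ends lie in $Z$ and are non-isolated in the pattern.

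Let $G$ be a completion of $\Delta$.

- A *variant* of $G$ is a completion $G'\approx_{|G|}G$ of the same size whose pattern arises from $\Delta$ by flipping low cells.
- $G$ is *shortenable* if $G\approx_{|G|}G'$ for a smaller completion $G'$ whose pattern arises as follows: first low cells are flipped, and then possibly one cell $[i,j]$ that is, at that moment, a gain cell of type I with its two vertical sides present.

If a variant of $G$ is shortenable, so is $G$. Shortening deletes no horizontal edge of row $i$ from the pattern and changes nothing in the pattern above that row.

We shall push a proper link downwards until $G$ can be shortened. Sliding accomplishes this except at one local configuration. Label a block of adjacent vertices of $Z$, as far as they exist, by

$$\begin{matrix}a_1&a_2&a_3\\ b_1&b_2&b_3\\ c_1&c_2&c_3\\ d_1&d_2&d_3\end{matrix}$$

Its first two rows form a *hook* of $G$ if the following conditions hold.

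**(H1)** The edge $a_2b_2$ is a link. Either $a_1a_2\in\Delta$ and its component does not contain $b_1$, or $a_1,a_2$ are isolated and $a_1a_2$ is a link.

**(H2)** The vertex $b_1$ has exactly $\leftarrow,\downarrow$, the vertex $b_2$ has exactly $\rightarrow,\downarrow$, and $a_3$ has $\downarrow$.

**(H3)** Every isolated vertex of $Z$ other than $a_1,a_2$ is sheltered, and no proper link has an end below the row of $b_2$.

**Lemma 4.** *If $G$ has a hook, then $G$ is shortenable, or it has a variant with a tidy pattern and a proper link lower than $a_2b_2$.*

*Proof.* Suppose $G$ is not shortenable. We use induction on the number of rows below the hook. Put

$$G_1=G-a_1a_2-a_2b_2+a_1b_1+b_1b_2 .$$

This is a route, since three sides of the toggled cell are present. If $b_1,b_2$ lay in different components of $\Delta$, eq. (3) would show that $G_1$ reduces to a smaller completion. So they lie in one component $K$. It also contains $a_3$ and $b_3$, but neither $a_1$ nor $a_2$.

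*The vertex $b_3$ has degree 2.* Otherwise $K$ splits into two closed trails through $b_3$, and deleting one edge from each leaves $K$ connected. At least one of $a_3b_3,b_3c_3$ is not on the trail containing $b_2b_3$. This gives two possibilities.

- $K-b_2b_3-a_3b_3$ is connected. Replace these two edges of $G$ by $a_2b_2,a_2a_3$. The pattern keeps its number of edges and has one component fewer.
- $K-b_2b_3-b_3c_3$ is connected. Then $b_2$ is a leaf of this graph, so the graph remains connected when $b_2$ is deleted. In $G_1$ replace the path $c_2b_2b_3c_3$ by the edge $c_2c_3$. The result is a smaller route, since $b_2$ is still joined to $b_1$.

Both possibilities shorten $G$. Thus $b_3$ has exactly $\uparrow,\leftarrow$.

Now put

$$G_2=G_1-b_1b_2-b_1c_1+b_2c_2+c_1c_2 .$$

By (H1), $a_1$ is still connected to $a_2$, through the rest of a cycle or through the remaining copy of a link. Hence $b_1$ is connected to $b_2$ in the pattern $\Delta_2$ of $G_2$, and $G_2$ is a route of size $|G|$. It cannot be reduced, so it is a variant of $G$. Its links include $b_2c_2$.

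*Case 1: $c_1c_2\notin\Delta$.* No vertex has become isolated, $a_1,a_2$ are non-isolated, and $b_2c_2$ is proper. The deleted edges could belong to a shelter only if $c_1,c_2$ lie in row $m$. In that event $c_1$ has $\leftarrow$ and $c_2$ has $\rightarrow$, so neither is next to an isolated vertex. Thus $\Delta_2$ is tidy, as required.

*Case 2: $c_1c_2\in\Delta$.* Now $c_1c_2$ is also a link of $G_2$, so neither $c_1$ nor $c_2$ lies in the component of $b_1,b_2$ in $\Delta_2$. If $c_1$ had $\leftarrow$ or $c_2$ had $\rightarrow$, there would be a low gain cell of type I. Hence $c_1,c_2$ have degree 2 in $\Delta$ and are isolated in $\Delta_2$.

If $c_3$ were isolated, $b_2b_3c_3c_2$ would be a gain cell of type II carrying a link. So $c_3$ has $\rightarrow,\downarrow$, and the row of the $d$'s exists. The cell $c_1c_2d_2d_1$ has no vertical side in $\Delta$. Consequently $d_1,d_2$ are not sheltered, hence not isolated, and no deleted edge belonged to a shelter.

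It follows from (H3) that $G$ has no link at $c_1$ or $c_2$. The link $b_2c_2$ of $G_2$ therefore separates exactly $\{c_1,c_2\}$ from the rest. Slide it to $c_2c_3$ and then to $c_2d_2$. If $d_1d_2\in\Delta_2$, we have a gain cell of type II carrying a link, which is excluded. So $d_1$ has exactly $\leftarrow,\downarrow$ and $d_2$ has exactly $\rightarrow,\downarrow$. The $c$'s and $d$'s now form a hook of a variant of $G$, and induction applies. ∎

**Lemma 5.** *A completion of a tidy pattern that has a proper link is shortenable.*

*Proof.* Suppose not. Among all variants with a tidy pattern, and all their proper links, choose a variant $G$ and a link $e$ whose midpoint is lowest and, subject to this, furthest to the right. Let $A,A'$ be the two components of $G-2e$.

A cell containing a sheltered vertex lies wholly in $A$ or wholly in $A'$. Thus a low cell meeting both has no isolated corner, and sliding $e$ in a low cell produces another proper link. By lemma 2(a), there is no low gain cell of type I, and no cell $[i,j]$ is one with its vertical sides present.

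Suppose $e$ is horizontal. Each end has a vertical edge, and they cannot both have $\uparrow$. So one has $\downarrow$, and $e$ slides to another side of the cell below it. This contradicts the choice of $e$.

Hence $e$ is vertical, say $e=a_2b_2$ with $a_2\in A$ and $b_2\in A'$. Each end has a horizontal edge, and they have none in a common direction. So both cells beside $e$ exist, and each has a side in the pattern. Since $e$ cannot slide downwards, $b_1,b_3\in A'$. Since it cannot slide to $a_3b_3$, also $a_3\in A'$.

It follows successively that $a_2$ has $\uparrow,\leftarrow$, that $b_2$ has $\rightarrow,\downarrow$, and that $b_1$ has $\leftarrow,\downarrow$. The vertex $a_3$ does not have $\leftarrow$. Nor does it have $\uparrow$, which would make the cell above $a_2a_3$ a gain cell of type I. So it has $\downarrow$.

We have found a hook, with (H3) following from tidiness and the choice of $e$. Lemma 4 contradicts that choice. ∎

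## 5. Reduction to a standard form

### 5.1. The comb

Every pattern is the sum modulo 2 of the boundaries of a unique set of cells. We call these cells *black* and the others *white*. In the *comb*, $[i,j]$ is black exactly when $i$ is odd or $j=n-1$. We write $S_i=[i,n-1]$.

A pattern is *$i$-combed* if it agrees with the comb on all cells $[i',j]$ with $i'<i$. Every pattern is 1-combed. In an $i$-combed pattern with $i\ge2$, the vertices above row $i$ form the interior of a single path. This path ends in row $i$, in columns $1,n$ if $i$ is even and in columns $n-1,n$ if $i$ is odd. No other vertex of row $i$ has $\uparrow$.

**Lemma 6.** *Let $\Gamma$ be $i$-combed, $i\le m-1$, with $S_i$ white. Suppose that $i$ is odd or that all cells $[i,j]$ are white. Then $\kappa(\Gamma+S_i)\le\kappa(\Gamma)$.*

*Proof.* For $i=1$, the vertex $(1,n)$ is isolated, and $(2,n)$ is isolated or has $\leftarrow$. So (P1) applies.

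For $i\ge2$, the right side of $S_i$ is absent. Its top side lies on a cycle formed by the path above and edges of row $i$. After the flip, the two upper corners and the lower right corner are therefore connected. In eq. (3) this gives $\mu'\le2$ if $k=3$ and $\mu'=1$ if $k=2$. If $k=1$, the cycle is a whole component, so $\mu\ge2$. ∎

### 5.2. One row

**Lemma 7.** *For $i\le m-2$, every $i$-combed pattern with $\kappa\le\ell$ is equivalent to an $(i+1)$-combed pattern.*

*Proof.* Let $\mathcal F$ be the set of $i$-combed patterns equivalent to the given one. If $i$ is odd we also require $S_i$ to be black, and call $S_i$ *fixed*. By lemma 6, $\mathcal F$ is not empty. The upper corners of a fixed $S_i$ are connected, by its top side or by the path above. Hence shortening never flips it.

Order the horizontal edges, and likewise the cells, row by row from the top and from left to right. One pattern is *better* than another if it has smaller $\kappa$, or has equal $\kappa$ and contains the first horizontal edge in which they differ. Let $\Gamma$ be the best member of $\mathcal F$. We proceed in three stages.

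**(i) $\Gamma$ is tidy.** Let $v\in Z$ be isolated. If $v$ is not in row $m$, the vertex below it is isolated or has a horizontal edge. Then (P1) applies to a cell with $v$ as an upper corner. Flipping that cell adds its top side and gives a better member of $\mathcal F$.

So $v$ is in row $m$. In any cell containing $v$, the other lower corner is isolated or has $\uparrow$. By (P1) and the choice of $\Gamma$, the top side is present. The other lower corner then cannot be isolated, by (P2). Thus $v$ is sheltered.

**(ii) The non-isolated vertices of $Z$ lie in one component of $\Gamma$.** In a tidy pattern these vertices induce a connected subgraph of the grid. If they met two components, some completion would have a proper link. Lemma 5 would then give a better member of $\mathcal F$.

**(iii) $\Gamma$ contains the top side of $[i,j]$ for all $j\le n-2$.** Suppose not, and let $F=[i,j]$ be the exception with the largest $j$. Denote the vertices in columns $j,j+1,j+2$ by $u_1,u_2,u_3$ in row $i$, by $a_1,a_2,a_3$ in row $i+1$, and by $b_1,b_2,b_3$ in row $i+2$. By (i), row $i+1$ has no isolated vertex.

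By the description of the upward edges in subsec. 5.1, $u_1$ cannot have both $\uparrow,\leftarrow$. Also $u_2$ cannot have both $\uparrow,\rightarrow$, since the top side of a fixed $S_i$ is absent for $i\ge3$. So each of $u_1,u_2$ is isolated or has $\downarrow$.

Put $\Delta=\Gamma+F$. The choice of $\Gamma$ forces $\kappa(\Delta)>\kappa(\Gamma)$. By (P1), both $u_1$ and $u_2$ have $\downarrow$ in $\Gamma$. Equation (3) now shows that $\kappa(\Delta)=\kappa(\Gamma)+2$ and that $F$ is a gain cell of $\Delta$. The choice of $\Gamma$ has two further consequences.

- **(A)** No non-fixed cell after $F$ is a gain cell of $\Delta$. This follows from lemma 3(b).
- **(B)** No completion of $\Delta$ to which lemma 2(a) applies at $F$ is shortenable.

In either case a violation would produce a member of $\mathcal F$ with $\kappa\le\kappa(\Gamma)$ that contains $u_1u_2$ and all earlier horizontal edges of $\Gamma$.

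Let $U$ be the component of $u_1u_2$ in $\Delta$. By the choice of $j$ it contains $(i,n-1)$. If $i$ is odd, it also contains the right side of $S_i$.

*Case 1: $a_1a_2\notin\Gamma$.* Here $F$ is of type I, $\Delta$ is tidy, and the edge $a_1a_2$ of $\Delta$ lies outside $U$.

We claim that $U$ meets $Z$. For odd $i$ this was just noted. If $i$ is even and $S_i$ is black, then $(i,n-1)$ has $\downarrow$ in $\Delta$. If $i$ is even and $S_i$ is white, its top side is present. So is its bottom side, because $(i+1,n)$ is non-isolated and does not have $\uparrow$. By (A) both sides lie in $U$. This proves the claim.

As in (ii), some completion of $\Delta$ now has a proper link. Lemma 5 contradicts (B).

*Case 2: $a_1a_2\in\Gamma$.* Here $F$ is of type II, so $u_1,a_1,a_2$ lie in three different components of $\Delta$. We shall find a hook.

First, $a_2$ is isolated in $\Delta$ and $a_3\in U$. To see this, let $F'$ be the cell to the right of $F$. If $F'$ is fixed, then $a_3\in U$. Otherwise its top side is present: for $j<n-2$ by the choice of $j$, and for $j=n-2$ because $u_2$ has even degree. Then $a_3\notin U$ would make $F'$ a gain cell, of type II if $a_2$ is isolated and of type I if not. So $a_3\in U$ by (A). A non-isolated $a_2$ would have $\rightarrow$ and lie in $U$, which is impossible.

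Second, $a_3$ has $\downarrow$. Otherwise it has exactly $\uparrow,\rightarrow$. Then $j+2\le n-1$, and $u_3$ has $\leftarrow,\downarrow$, so it has both or neither of $\uparrow,\rightarrow$. It has exactly one of these if $j+2\le n-2$, or if $j+2=n-1$ and $i$ is odd. Hence $i$ is even, $j+2=n-1$, and $\Gamma$ contains exactly the left, bottom and right sides of $S_i$.

In this situation both lower corners of $S_i$ are isolated in $\Gamma+S_i$. The vertex $(i+2,n)$ is not sheltered in $\Gamma$, because $a_3$ does not have $\downarrow$. It is therefore non-isolated and has $\leftarrow$. Thus both $S_i$ and the cell below it are gain cells of $\Gamma+S_i$. Lemma 3(b) gives a better member of $\mathcal F$, a contradiction.

Third, $a_1$ is isolated in $\Delta$. Otherwise it has $\downarrow$ and lies in a component $K\ne U$. If $b_2\notin K$, the cell $a_1a_2b_2b_1$ is a gain cell of type II. If $b_2\notin U$, the cell $a_2a_3b_3b_2$ is one. One of these must occur, contrary to (A).

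The cell $a_1a_2b_2b_1$ thus has no vertical side in $\Gamma$, so $b_1,b_2$ are non-isolated by (i). By (A), $b_1b_2\notin\Delta$. This establishes (H2).

Choose a completion $G$ of $\Delta$ with links $a_1a_2$ and $a_2b_2$, so that (H1) holds. The pattern $\Delta$ arises from $\Gamma$ by replacing the path $u_1a_1a_2u_2$, whose inner vertices have degree 2, by one edge. No shelter is affected, and by (ii) $G$ has no proper link. So (H3) holds as well. Lemmas 4 and 5 show that $G$ is shortenable. Since the link $a_1a_2$ is a side of $F$, this contradicts (B), and (iii) is proved.

By (iii), the cells $[i,j]$ with $j\le n-2$ agree with the comb. If $S_i$ is still white, then $i$ is even and all cells $[i,j]$ are white. We flip $S_i$, using lemmas 6 and 3(a). ∎

### 5.3. Proof of theorem 1

By lemma 7, every pattern with $\kappa\le\ell$ is equivalent to an $(m-1)$-combed one. We bring the last row of cells into a standard form by flips that do not increase $\kappa$.

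Let $m$ be even, and consider the first white cell $[m-1,j]$. If $j\le n-2$, its horizontal sides are absent and no edge enters row $m-1$ from above in columns $1,\dots,j$. Its left corners are therefore disconnected from its right corners. If it has a vertical side, eq. (3) permits the flip. If it has none, both lower corners are isolated and (P1) permits it. For $j=n-1$ use lemma 6. Repetition leads to the comb.

Let $m$ be odd. Each cell of the last row has exactly one horizontal side in the pattern. The last two rows thus carry a single path from $(m-1,1)$ to $(m-1,n)$. It leaves one isolated vertex in every column in which it has no vertical edge. By eq. (2), $\kappa$ is a constant plus the number of these columns. If $j<n$ is the first such column, flipping $[m-1,j]$ changes the status of columns $j$ and $j+1$ and does not increase $\kappa$. Repetition leads to the unique $(m-1)$-combed pattern in which the path has vertical edges in all columns $1,\dots,n-1$.

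Hence all patterns with $\kappa\le\ell$ are equivalent. Given tours $x,y$, take $\ell=\max\{L(x),L(y)\}$, represent them as shortcuts of routes of size at most $\ell$, and reduce these routes. This proves $B(m,n)\le2$.

Now let $mn$ be even and $m,n\ge3$. By symmetry we may take $m$ even. The comb and its mirror image are two different Hamiltonian cycles of the grid, and so two different optimal tours.

A rearrangement between two optimal tours would exchange two opposite sides of a cell that are traversed in the same direction. The cell would lie to the left of one side and to the right of the other. This is impossible, because a simple closed curve keeps its interior on the same hand. Since all lengths are even,

$$L(y)\ge L(x_0)+2\quad\text{for every neighbour }y\text{ of an optimal tour }x_0. \tag{4}$$

Thus $B(m,n)\ge2$. ∎

## 6. Convergence of the algorithm

Let $T(\beta)$ be the transition matrix that proposes a uniformly chosen neighbour and accepts it with probability $\min\{1,e^{-\Delta L/\beta}\}$. It is reversible with respect to $q(x)\propto e^{-L(x)/\beta}$. Let $\lambda_2(\beta)$ be its second largest eigenvalue, and put

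$$g(\beta)=\frac{e^{-2/\beta}}{D\,|\mathcal R|^2}. \tag{5}$$

The passage from the barrier to the following statements is the path argument of ref. 3. We include it for completeness.

**Theorem 2.** *Let $mn$ be even and $m,n\ge3$.*

*(a) For every $\beta>0$,*

$$g(\beta)\le1-\lambda_2(\beta)\le2e^{-2/\beta}. \tag{6}$$

*In particular $\beta\ln(1-\lambda_2(\beta))\to-2$ as $\beta\downarrow0$.*

*(b) Let step $k\ge1$ use $\beta_k=\gamma/\ln(k+k_0)$, where $k_0\ge1$. If $\gamma>2$, the distribution of the tour converges to the uniform distribution on the optimal tours from every start. If $0<\gamma<2$ and $k_0$ is sufficiently large, it does not do so from an optimal start.*

*Proof.* (a) Fix an optimal tour $x_0$. For neighbours $y,z$ put $Q_{yz}=\min\{q(y),q(z)\}/D$. Then

$$\langle f,(I-T)f\rangle_q=\sum_{\{y,z\}}Q_{yz}\,(f(y)-f(z))^2 .$$

By theorem 1, each $x$ is joined to $x_0$ by a path of fewer than $|\mathcal R|$ distinct edges, all with $Q_{yz}\ge q(x)e^{-2/\beta}/D$. The Cauchy–Schwarz inequality gives

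$$q(x)\,(f(x)-f(x_0))^2\le|\mathcal R|\,D\,e^{2/\beta}\,\langle f,(I-T)f\rangle_q .$$

Summation over $x$ proves the lower bound. For the upper bound take $f$ to be the indicator of $x_0$, and use eq. (4) together with $q(x_0)\le\frac12$.

(b) For $\beta\le2$, eq. (4) gives $T_{x_0x_0}\ge\frac12$. Hence

$$\langle f,(I+T)f\rangle_q\ge\sum_{\{y,z\}}Q_{yz}\,(f(y)+f(z))^2+q(x_0)f(x_0)^2 .$$

Along the same path, $f(x)$ is a signed sum of $f(x_0)$ and the terms $f(y)+f(z)$. The argument of (a) therefore shows that the smallest eigenvalue is at least $-1+g(\beta)$.

Let $q_k$ be the stationary distribution at $\beta_k$, and let $s_k$ be the $\chi^2$-divergence from $q_k$ of the distribution after step $k$. Pointwise $q_k/q_{k+1}\le1+K/k$, with $K$ independent of $k$. So for large $k$

$$s_{k+1}\le\bigl(1-g(\beta_{k+1})\bigr)\bigl((1+K/k)\,s_k+K/k\bigr).$$

For $\gamma>2$ we have $k\,g(\beta_k)\to\infty$, and it follows that $s_k\to0$. The distributions $q_k$ tend to the uniform distribution on the optimal tours.

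For $\gamma<2$, eq. (4) bounds the probability of ever leaving an optimal start by $\sum_k(k+k_0)^{-2/\gamma}$. This is less than $\frac12$ for large $k_0$, while there are at least two optimal tours. ∎

Theorem 1 also bears on the comparison with iterative improvement. Consider the rule that accepts a proposed tour whenever its length is at most 2 above the best length seen so far. This is record-to-record travel [12], with a tolerance independent of the grid.

**Corollary.** *For all $m,n\ge2$, this rule reaches an optimal tour with probability one from every start.*

*Proof.* Suppose the record is not optimal. Retrace the moves made since it was set, and then follow a path from theorem 1 towards an optimum. Every move is accepted up to the first improvement of the record. After removal of loops this takes fewer than $|\mathcal R|$ moves. So from every state the record improves within $|\mathcal R|$ steps with probability at least $D^{-|\mathcal R|}$. It can improve only finitely often. ∎

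## 7. Summary and conclusions

For the traveling salesman problem on a rectangular grid with Manhattan distances and 2-opt rearrangements we have shown the following.

(i) The barrier is at most two grid spacings, whatever the size of the grid.

(ii) If the number of cities is even and both sides have at least three cities, the barrier equals two. This determines the exponential order of the spectral gap as $\beta\downarrow0$, and the critical logarithmic constant for convergence to the uniform distribution on the optimal tours.

(iii) Iterative improvement with a tolerance of two spacings above its record finds an optimum with probability one.

Three points remain open. For odd $mn$ the barrier is 0 or 2, and we have not decided which. The same is true of Hajek's depth, which concerns only the escape from non-optimal tours, whereas our lower bound comes from the separation of optimal ones. Finally, the factor $D|\mathcal R|^2$ in eq. (5) depends on $N$, so no polynomial running time follows. If the time to reach an exact optimum does grow exponentially, as the experiments of ref. 6 suggested, the cause must lie in the numbers of tours and of paths between them, since the height of the barriers stays bounded.
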